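# A Short Proof of Finite Termination for the Planar Conjugate Gradient Algorithm FLR with Nonsingular Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano's planar conjugate gradient algorithm FLR combines one-dimensional and two-dimensional steps to solve a symmetric nonsingular linear system of order $n$. We give a short, self-contained proof of its convergence theorem: in exact arithmetic, the algorithm finds the solution in at most $n$ steps, unless it meets a singular $2\times2$ pivot. We also prove that Fasano's rule for the switching threshold excludes such pivots. The proviso on the pivots is tacit in the original theorem, and an example shows that it cannot be dropped. The proof writes the four direction formulas of the algorithm as one linear map, so that a single induction, without cases, covers every succession of steps.

**Key Words.** Conjugate gradient, planar methods, indefinite matrices, Krylov subspaces, finite termination.

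## 1. Introduction

We consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, but may be indefinite. Newton's equation for a nonconvex function is a typical source of such systems. The conjugate gradient (CG) method of Hestenes and Stiefel (Ref. 1) divides by the curvature $p_k^TAp_k$ of its search direction, and for indefinite $A$ this number can vanish before (1) is solved.

Planar methods get past this obstacle by searching in a plane. The idea goes back to Luenberger (Ref. 2) and was developed by Fletcher (Ref. 3) and Hestenes (Ref. 4). Fasano's Algorithm FLR (Ref. 5) takes a planar step whenever the curvature is below a threshold in absolute value. The main result of that paper, its Theorem 2.3, is that FLR solves (1) in at most $n$ steps. The proof rests on a joint induction over a span inclusion and five families of identities, with cases according to the types of the current and earlier steps. Later studies relate planar methods to the Lanczos process and give other interpretations of the CG breakdown (Refs. 6–8).

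A related line of work starts from the Lanczos process (Ref. 9). Bank and Chan (Ref. 10) analyze composite steps through $2\times2$ pivots in its tridiagonal matrix, and Forsgren and Odland (Ref. 11) use unnormalized Lanczos vectors. These analyses concern other recurrences. To apply them to FLR, one would still have to identify its vectors with theirs. We know of no earlier proof for FLR that is shorter than the one in Ref. 5.

Here we argue directly from the recurrences. Both directions of a step are produced by the same linear map $C$, namely $p=Cr$ and $q=CAp$, where $r$ is the residual. We show that $AC$ preserves orthogonality to all the earlier directions. Since $Ap=(AC)r$ and $Aq=(AC)^2r$, all the conjugacy relations follow at once.

Several ingredients are known. The use of symmetry to shorten a Krylov recurrence is classical (Refs. 1, 9). Block diagonal Gram matrices, and the reduction of the preceding block to one auxiliary vector, are familiar from look-ahead Lanczos methods (Refs. 12–13). The pivot estimate in Lemma 2.2 below is Fasano's, and we prove it again for completeness. Our contribution is the short induction in Lemma 2.1.

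One point about the statement should be made plainly. Theorem 2.3 of Ref. 5 is printed without a condition on the thresholds, but its proof uses the nonsingularity of every planar pivot. For arbitrary thresholds, both this property and the printed statement can fail (Example 2.1). We prove the conclusion for every run in which the formulas of the algorithm are defined, and we prove that they are always defined under the threshold rule (12) of Ref. 5.

Throughout, arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. The smallest and largest moduli of the eigenvalues of $A$ are $\lambda_m$ and $\lambda_M$. For the initial residual $r_1$, we put

$$\mathcal K_i=\operatorname{span}\{r_1,Ar_1,\dots,A^{i-1}r_1\},$$

so that $\dim\mathcal K_i\le i$ and $A\mathcal K_i\subseteq\mathcal K_{i+1}$.

Section 2 recalls the algorithm and puts it in compact form. Section 2.1 proves the convergence theorem. Section 2.2 recovers the other identities in the convergence analysis of Ref. 5 and discusses the thresholds. Section 3 concludes.

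## 2. Planar Algorithm FLR

Table 1 gives the algorithm of Ref. 5, with its auxiliary coefficients substituted into the formulas. In Ref. 5, the quantities $q_k,\delta_k,e_k,\Delta_k$ are computed only in planar steps. Defining them at every step changes no iterate.

**Table 1.** Algorithm FLR.

> **Start.** Choose $x_1$ and put $r_1=b-Ax_1$. Stop if $r_1=0$. Otherwise put $p_1=r_1$, $q_1=Ap_1$, and go to Step 1.
>
> **Step $k$.** Choose $\epsilon_k>0$ and write
> $$d_k=p_k^TAp_k,\qquad \delta_k=p_k^TAq_k,\qquad e_k=q_k^TAq_k,\qquad \Delta_k=d_ke_k-\delta_k^2 .$$
>
> *CG step,* if $|d_k|\ge\epsilon_k\|p_k\|^2$. Put $k'=k+1$ and
> $$s_k=\frac{p_k^Tr_k}{d_k}\,p_k,\qquad w_k=p_k,\qquad z_k=\frac{p_k}{d_k}.$$
>
> *Planar step,* if $|d_k|<\epsilon_k\|p_k\|^2$. Put $k'=k+2$ and
> $$s_k=\frac{e_k\,p_k^Tr_k-\delta_k\,q_k^Tr_k}{\Delta_k}\,p_k+\frac{d_k\,q_k^Tr_k-\delta_k\,p_k^Tr_k}{\Delta_k}\,q_k,\qquad w_k=q_k,\qquad z_k=\frac{d_kq_k-\delta_kp_k}{\Delta_k}.$$
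>
> *Update.* Put $x_{k'}=x_k+s_k$ and $r_{k'}=r_k-As_k$. Stop if $r_{k'}=0$. Otherwise go to Step $k'$ with
> $$p_{k'}=r_{k'}-(w_k^TAr_{k'})\,z_k,\qquad q_{k'}=Ap_{k'}-\big((Aw_k)^TAp_{k'}\big)\,z_k .$$

Let $P_k=[\,p_k\,]$ in a CG step and $P_k=[\,p_k\ \ q_k\,]$ in a planar step. As in Ref. 5, we number the columns of these blocks consecutively: $t_k=p_k$, and in a planar step also $t_{k+1}=q_k$. The *pivot* of step $k$ is $D_k=P_k^TAP_k$. Its determinant is $d_k$ or $\Delta_k$, so the step can be completed exactly when $D_k$ is nonsingular. We say that step $k$ is *reached* if the algorithm arrives at it. In that case $r_k\ne0$ and all earlier pivots are nonsingular.

For a completed step, put $Z_k=P_kD_k^{-1}$. We have

$$D_k^{-1}=\frac1{d_k}\qquad\text{or}\qquad D_k^{-1}=\frac1{\Delta_k}\begin{pmatrix}e_k&-\delta_k\\-\delta_k&d_k\end{pmatrix}.$$

Hence, for both types of step, $s_k=Z_kP_k^Tr_k$, while $w_k$ and $z_k$ are the last columns of $P_k$ and $Z_k$. If step $k$ immediately follows step $j$, then $w_j=t_{k-1}$, and Table 1 reads

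$$r_k=r_j-AZ_jP_j^Tr_j, \tag{2}$$

$$p_k=Cr_k,\qquad q_k=CAp_k,\qquad\text{where}\quad Cv=v-(t_{k-1}^TAv)\,z_j . \tag{3}$$

If $r_j$ and the columns of $P_j$ lie in $\mathcal K_{k-1}$, these formulas give $r_k,p_k\in\mathcal K_k$ and $q_k\in\mathcal K_{k+1}$. Starting from $p_1=r_1$ and $q_1=Ar_1$, we obtain

$$r_i\in\mathcal K_i,\qquad t_i\in\mathcal K_i \tag{4}$$

for all the residuals and directions generated.

### 2.1. Convergence Results

**Lemma 2.1.** Let $A$ be symmetric. If step $k$ is reached, then $r_k$, $Ap_k$ and $Aq_k$ are orthogonal to $t_1,\dots,t_{k-1}$.

**Proof.** There is nothing to prove for $k=1$. Let step $k$ immediately follow step $j$, and assume the assertion for all steps up to $j$. Put $T=[\,t_1\cdots t_{k-1}\,]=[\,P_1\cdots P_j\,]$, with one block for each completed step. By this assumption and the symmetry of $A$,

$$T^TAT=\operatorname{diag}(D_1,\dots,D_j). \tag{5}$$

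Multiplying the last block column of (5) on the right by $D_j^{-1}$, and then using (2) and the assumption on $r_j$, we get

$$T^TAZ_j=\begin{pmatrix}0\\ I\end{pmatrix},\qquad T^Tr_k=T^Tr_j-\begin{pmatrix}0\\ P_j^Tr_j\end{pmatrix}=0. \tag{6}$$

The matrix (5) is nonsingular, so the $k-1$ columns of $T$ are independent. By (4), they form a basis of $\mathcal K_{k-1}$.

Now let $T^Tv=0$. For $i\le k-2$ we have $At_i\in\mathcal K_{k-1}$, and hence $t_i^TAv=(At_i)^Tv=0$. Thus $T^TAv=(t_{k-1}^TAv)\,u$, where $u=(0,\dots,0,1)^T$. By (6), we also have $T^TAz_j=u$. The definition of $C$ therefore gives

$$T^Tv=0\quad\Longrightarrow\quad T^TACv=0. \tag{7}$$

Taking $v=r_k$ in (7) yields $T^TAp_k=0$. We may then take $v=Ap_k$, which yields $T^TAq_k=0$. $\square$

Rule (12) of Ref. 5 imposes several bounds on the threshold. We need only one of them:

$$\epsilon_k\le\frac{\lambda_m^4\,\|p_k\|^2}{2\lambda_M\,\|q_k\|^2}. \tag{8}$$

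**Lemma 2.2.** Let $A$ be symmetric and nonsingular, and let step $k$ be reached. Then $p_k\neq0$ and $q_k\ne0$. If the step is planar, and either $d_k=0$ or (8) holds, then $\Delta_k<0$.

**Proof.** The vectors $p_k-r_k$ and $q_k-Ap_k$ lie in $\operatorname{span}\{t_1,\dots,t_{k-1}\}$. Lemma 2.1 therefore gives

$$r_k^Tp_k=\|r_k\|^2>0,\qquad \delta_k=\|Ap_k\|^2\ge\lambda_m^2\|p_k\|^2>0. \tag{9}$$

In particular, $p_k$ and $q_k$ are nonzero. If $d_k=0$, then $\Delta_k=-\delta_k^2<0$. In a planar step satisfying (8),

$$|d_ke_k|\le\epsilon_k\|p_k\|^2\,\lambda_M\|q_k\|^2\le\tfrac12\lambda_m^4\|p_k\|^4\le\tfrac12\delta_k^2,$$

so that $\Delta_k\le-\delta_k^2/2<0$. $\square$

The right side of (8) is thus positive, and it is determined before $\epsilon_k$ is chosen. Hence (8) can always be met.

**Theorem 2.1.** Let $A$ be symmetric and nonsingular, and let $b,x_1\in\mathbb R^n$ be arbitrary.

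(i) For any positive thresholds, Algorithm FLR stops at the solution of (1) in at most $n$ steps, unless it meets a planar step with $\Delta_k=0$. The bound holds even if each planar step is counted twice.

(ii) The exception in (i) does not occur if every planar step satisfies $d_k=0$ or (8). In particular, it does not occur under rule (12) of Ref. 5.

**Proof.** By Lemma 2.1, identity (5) holds for $T=[\,P_1\cdots P_j\,]$ after any completed step $j$. The directions used so far are therefore independent, and there are at most $n$ of them. A CG step uses one direction and a planar step uses two, so the run ends within the stated bound.

A CG step can always be completed, since $|d_k|\ge\epsilon_k\|p_k\|^2>0$. Unless a planar step has $\Delta_k=0$, the run can thus end only with a zero residual. The updates preserve the relation $r_k=b-Ax_k$, so the last iterate solves (1). This proves (i), and (ii) follows from Lemma 2.2. $\square$

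### 2.2. Further Properties of the Directions and Thresholds

Nothing in this section is needed for Theorem 2.1. The proof above already contains the independence of the directions, which is Theorem 2.2 of Ref. 5. Lemma 2.1 gives items (A1), (A2), (B2), (C1) and (C2) of Theorem 2.1 of Ref. 5. The remaining assertions of that theorem are contained in the next proposition.

**Proposition 2.1.** Let $A$ be symmetric and nonsingular, and let step $k$ be reached. Then:

(i) $At_i\in\operatorname{span}\{t_1,\dots,t_{i+1}\}$ for $i<k$;

(ii) $r_k^Tr_i=0$ for every step $i<k$;

(iii) $r_i^Tp_k=r_1^Tp_k$ for every step $i\le k$.

**Proof.** The residual $r_k$ is orthogonal to the independent vectors $t_1,\dots,t_{k-1}$, but by (9) it is not orthogonal to $t_k=p_k$. Hence $t_1,\dots,t_k$ are independent. By (4), $t_1,\dots,t_i$ is then a basis of $\mathcal K_i$ for each $i\le k$. This gives (i), and also (ii), because $r_i\in\mathcal K_{k-1}$ for $i<k$. Finally, $x_i-x_1\in\operatorname{span}\{t_1,\dots,t_{k-1}\}$ for $i\le k$, so Lemma 2.1 gives

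$$(r_1-r_i)^Tp_k=(x_i-x_1)^TAp_k=0. \qquad\square$$

The exception in Theorem 2.1(i) cannot be removed, however small a threshold is fixed independently of the data.

**Example 2.1.** Given $\epsilon_1>0$, choose $0<\tau<\epsilon_1$ and let

$$A=\begin{pmatrix}\tau&1&0\\1&1/\tau&1\\0&1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad x_1=0 .$$

The matrix has determinant $-\tau<0$ and a positive diagonal entry, so it is nonsingular and indefinite. Here $p_1=b$ and $d_1=\tau<\epsilon_1\|p_1\|^2$, so the first step is planar. We find

$$q_1=(\tau,1,0)^T,\qquad\delta_1=1+\tau^2,\qquad e_1=(1+\tau^2)^2/\tau .$$

Hence $\Delta_1=0$, and the step is undefined.

For fixed data, on the other hand, all sufficiently small thresholds are safe.

**Proposition 2.2.** Let $A$ be symmetric and nonsingular. There is $\epsilon^*>0$, depending on $A$, $b$ and $x_1$, such that Algorithm FLR solves (1) in at most $n$ steps whenever all its thresholds lie in $(0,\epsilon^*]$.

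**Proof.** We may assume $r_1\neq0$. Run the algorithm with $\epsilon_k=|d_k|/\|p_k\|^2$ if $d_k\ne0$, and with $\epsilon_k=1$ otherwise. A step is then planar exactly when $d_k=0$, so by Theorem 2.1 this run solves (1) in at most $n$ steps. Let $\epsilon^*$ be the least of its thresholds. Any thresholds in $(0,\epsilon^*]$ select the same type at every step, and hence reproduce the run. $\square$

## 3. Conclusions and Perspectives

For a symmetric nonsingular matrix, and as long as the planar pivots are nonsingular, the finite termination of Algorithm FLR follows from applying implication (7) twice at each step. Two features keep the argument short. The compact form (2)–(3) removes all distinctions between step types from the induction. A dimension count identifies the span of the directions with a Krylov subspace, so there is no need to show that step lengths are nonzero or to solve the recurrences for $At_i$. The proof uses neither the Lanczos tridiagonal matrix nor the mutual orthogonality of the residuals.

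Lemma 2.1 does not use the switching test. The same argument therefore applies to any other rule for choosing between the two types of step that keeps the pivots nonsingular. The behavior of such rules in finite precision is a separate question, which we have not addressed.
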